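# Weighted Ky Fan Inequalities and Approximate Equilibrium Theorems under Separate Semicontinuity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We prove a weighted Ky Fan inequality of mixed kind. With its help we measure how much of the Nash equilibrium theorem remains true for bounded payoffs which are only separately semicontinuous.

The question comes from the paper [G-T] of Georgiev and Tanaka. Their minimax theorems for multifunctions, like Sion's theorem [Si], require semicontinuity in each variable separately. Their Nash equilibrium and loose saddle point theorems also require a joint semicontinuity condition for each player. Such conditions cannot simply be deleted. Vieille [V] found a separately continuous game without equilibria, and Levy [L], using [S-T], showed that bounded separately continuous games may even lack approximate equilibria (see also [C]). The existence theorems known to us, such as those of [R] and [P], add a hypothesis controlling the jumps of the payoffs or of the best reply values.

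Consider two players with compact convex strategy sets and payoffs in $[0,1]$. Let each payoff be concave in the player's own variable and lower semicontinuous in the other one. A point is an $(\alpha,\beta)$-equilibrium if deviations gain at most $\alpha$ for the first player and at most $\beta$ for the second. Given $\beta$, we ask for the infimum of those $\alpha$ for which such a point always exists. The answers involve the sequence

$$c_0=1,\qquad c_{n+1}=c_ne^{-c_n}\qquad(c_1=1/e,\quad c_2\approx0.255,\quad c_3\approx0.197).$$

- If the second payoff is also jointly upper semicontinuous, then for every $\beta\in[0,1)$ the infimum is exactly $c_n$, where $n=\lfloor1/(1-\beta)\rfloor$ (Corollary 3.4).
- Without any joint condition, an $(\alpha,\beta)$-equilibrium exists whenever $\alpha>c_n$ and $\beta>e^{-1/n}$ for some $n\ge1$, and neither of these two numbers can be lowered. The infimum equals $c_n$ for $e^{-1/n}<\beta<n/(n+1)$, and for no $\beta$ outside the closure of this interval (Theorem 3.5). In particular, the best common constant is $1/e$.
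- If concavity is weakened to quasiconcavity, the best common constant is $1/2$ (Proposition 3.6).

The first statement is a special case of Theorem 3.3, which describes all lower estimates of the first payoff in terms of its best reply value. Section 4 gives Nash equilibrium and loose saddle point theorems with the same optimal constants for vector-valued multifunctions with bounded scalarizations.

Two questions remain open. Between the intervals of the second statement we obtain only bounds. Also, our counterexamples are not affine in the opponent's variable, so the constants for mixed extensions may be smaller.

Several ideas are borrowed. The density $1/t$ on $[1/e,1]$, with the value $1/e$, is the minimax regret pricing rule of Bergemann and Schlag [B-S]. In the counterexamples one player has to report the strategy of the other, as in imitation games [M-T], and the strategy spaces resemble truncated belief hierarchies [M-Z].

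## 2 Weighted Ky Fan type inequality of mixed kind

By a compact convex set we mean a nonempty compact convex subset of a Hausdorff topological vector space. We begin with a form of the fixed point theorem of Gale and Mas-Colell [G-M] (compare [Y-P]). A proof is included because we assume neither local convexity nor metrizability.

**Lemma 2.1** *Let $K=K_1\times\dots\times K_m$ be a product of compact convex sets. Suppose that the multifunctions $P_j:K\to2^{K_j}$ have convex, possibly empty, values and that all sets $P_j^{-1}(\xi)=\{z:\xi\in P_j(z)\}$ are open. Then there is $z\in K$ such that, for every $j$, either $P_j(z)=\emptyset$ or $z_j\in P_j(z)$.*

**Proof.** The set $U_j=\{z:P_j(z)\ne\emptyset\}$ is open. Call $(s,N)$ a *$j$-selection* if $s:K\to K_j$ is continuous with range in a polytope contained in $K_j$, the set $N\subset K$ is closed, and $s(z)\in P_j(z)$ on some open set $W\supset N$. A constant map with $N=\emptyset$ is an example.

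Let $(s,N)$ be a $j$-selection and let $L\subset U_j$ be compact. We claim that there is a $j$-selection $(s',N')$ with $N\cup L\subset\operatorname{int}N'$ and $s'=s$ on $N$. Cover $L$ by sets $P_j^{-1}(\xi_i)$, $i=1,\dots,r$, and choose closed sets $N',N''$ with

$$N\cup L\subset\operatorname{int}N',\qquad N'\subset\operatorname{int}N'',\qquad N''\subset W\cup\bigcup_iP_j^{-1}(\xi_i).$$

Let $\pi_0,\dots,\pi_r$ be a partition of unity subordinate to the open cover of $K$ formed by $W\cup(K\setminus N'')$ and the sets $P_j^{-1}(\xi_i)\setminus N$. The map $s'=\pi_0s+\sum_i\pi_i\xi_i$ equals $s$ on $N$ and satisfies $s'(z)\in P_j(z)$ on $N''$. This proves the claim.

Suppose that the lemma is false. We construct $j$-selections $(s_j^n,N_j^n)$ by induction on $n$, starting from arbitrary ones. For $J\subset\{1,\dots,m\}$ consider the compact set

$$Z_J^n=\{z\in K:\ z\in N_j^n\text{ and }z_j=s_j^n(z)\text{ for all }j\notin J\}.$$

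Its points satisfy the conclusion for all $j\notin J$, so $Z_J^n\subset\bigcup_{j\in J}U_j$. Hence $Z_J^n$ is covered by compact subsets of the sets $U_j$, $j\in J$, one for each $j$. By the claim we can choose the next selections so that $N_j^n\subset\operatorname{int}N_j^{n+1}$, $s_j^{n+1}=s_j^n$ on $N_j^n$, and

$$Z_J^n\subset\bigcup_{j\in J}N_j^{n+1}\quad\text{for every }J.\tag{1}$$

By Brouwer's theorem $(s_1^n,\dots,s_m^n)$ has a fixed point $z^n$. Let $z$ be a cluster point of $(z^n)$ and put $J=\{j:z\notin\bigcup_nN_j^n\}$. Fix $n$ such that $z\in\operatorname{int}N_j^n$ for all $j\notin J$. If $n'\ge n$ and $z^{n'}\in N_j^n$ for all $j\notin J$, then $z^{n'}\in Z_J^n$. Every neighbourhood of $z$ contains such a point, so $z\in Z_J^n$. Now (1) contradicts the definition of $J$. ■

Taking $P_1(x,y)=\{x':g(x',y)>0\}$ and $P_2(x,y)=\{y':f(x,y')>0\}$, one recovers the inequality of mixed kind [G-T, Proposition 2.1]. There each function is compared with the single level $0$. We use many levels at once and average the replies.

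For a finite nonnegative Borel measure $\mu$ on $[0,1]$, let $|\mu|$ denote its mass and put

$$G(\mu,a)=\int_{[0,a]}t\,d\mu(t).$$

**Theorem 2.2 (Weighted Ky Fan type inequality of mixed kind).** *Let $X=X_1\times\dots\times X_p$ be a product of compact convex sets. For each $l$ in a finite set, let an index $i(l)$, a function $f_l:X_{i(l)}\times X\to[0,1]$ and a measure $\mu_l$ on $[0,1]$ be given. Suppose that:*

- (i) *$f_l(\cdot,x)$ is concave for every $x\in X$;*
- (ii) *$f_l(\xi,\cdot)$ is lower semicontinuous for every $\xi\in X_{i(l)}$;*
- (iii) *$\sum_{l:\,i(l)=i}|\mu_l|\le1$ for every $i$.*

*Then for every $\delta>0$ there is $x\in X$ such that*

$$f_l(x_{i(l)},x)\ge G\Big(\mu_l,\ \sup_\xi f_l(\xi,x)\Big)-\delta\quad\text{for all }l.$$

**Proof.** Let $j$ run over the integers with $0\le j\delta<1$, and put $w_{lj}=\mu_l((j\delta,(j+1)\delta])$. Fix points $x_i^*\in X_i$. For $z=(z_{lj})\in\prod_{l,j}X_{i(l)}$ define $x(z)\in X$ by

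$$x_i(z)=x_i^*+\sum_{l:\,i(l)=i}\ \sum_jw_{lj}(z_{lj}-x_i^*).$$

By (iii) this is a convex combination. The multifunctions

$$P_{lj}(z)=\{\xi:f_l(\xi,x(z))>j\delta\}$$

satisfy the assumptions of Lemma 2.1. Let $z$ be the point given by the lemma, and put $x=x(z)$ and $a_l=\sup_\xi f_l(\xi,x)$. If $j\delta<a_l$, then $P_{lj}(z)\ne\emptyset$, so $f_l(z_{lj},x)>j\delta$. Since $f_l(\cdot,x)$ is concave and nonnegative,

$$f_l(x_{i(l)},x)\ge\sum_{j\delta<a_l}w_{lj}\,j\delta\ge\sum_{j\delta<a_l}w_{lj}(j+1)\delta-\delta\ge G(\mu_l,a_l)-\delta.\tag{2}$$

This is the assertion. ■

**Definition 2.3** *A measure $\mu$ is said to $\varepsilon$-cover the level $a\in[0,1]$ if $G(\mu,a)\ge a-\varepsilon$. A family of measures $\varepsilon$-covers a set if each level in the set is $\varepsilon$-covered by some member of the family.*

Every measure $\varepsilon$-covers $[0,\varepsilon]$. For $0<\varepsilon\le s\le s'\le1$, let $\mu[\varepsilon;s,s']$ consist of an atom of mass $1-\varepsilon/s$ at $s$ and the density $1/t$ on $(s,s']$. It $\varepsilon$-covers $[s,s']$, and

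$$|\mu[\varepsilon;s,s']|=1-\varepsilon/s+\ln(s'/s).\tag{3}$$

In particular, $\mu[\varepsilon;\varepsilon,1]$ has mass $\ln(1/\varepsilon)$ and $\varepsilon$-covers $[0,1]$. With $\varepsilon=1/e$, Theorem 2.2 gives the following.

**Corollary 2.4** *Let $X$ be as in Theorem 2.2, and let $f_i:X_i\times X\to[0,1]$, $i=1,\dots,p$, be concave in the first variable and lower semicontinuous in the second. Then for every $\varepsilon>1/e$ there is $x\in X$ with*

$$\sup_\xi f_i(\xi,x)\le f_i(x_i,x)+\varepsilon,\qquad i=1,\dots,p.$$

For $p=1$, Ky Fan's inequality [F] bounds the left side by the supremum of $f_1$ over the whole diagonal. Here the comparison is made at the same point $x$. For general $p$ we obtain an approximate Nash equilibrium whose error does not depend on the number of players.

Put $q(t)=te^{-t}$, which is strictly increasing on $[0,1]$, and let $q^n$ denote its $n$-th iterate. Then $c_n=q^n(1)$.

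**Lemma 2.5** *Let $0<\varepsilon<s\le1$ and $n\ge0$.*

- (a) *A measure which $\varepsilon$-covers $[0,1]$ has mass at least $\ln(1/\varepsilon)$.*
- (b) *The interval $(\varepsilon/s,1]$ can be $\varepsilon$-covered by $n$ measures of mass at most $1$ if and only if $\varepsilon\ge q^n(s)$. In particular, for $n\ge1$, the interval $[0,1]$ can be so covered if and only if $\varepsilon\ge c_n$.*

**Proof.** (a) By Fubini's theorem,

$$\mu((0,1])=G(\mu,1)+\int_0^1\frac{G(\mu,a)}{a^2}\,da\ge1-\varepsilon+\int_\varepsilon^1\frac{a-\varepsilon}{a^2}\,da=\ln\frac1\varepsilon.$$

(b) Put $a_j=\varepsilon/q^j(s)$, so that $\ln(a_{j+1}/a_j)=\varepsilon/a_j$. The condition $\varepsilon\ge q^n(s)$ means $a_n\ge1$. If it holds, we take the measures $\mu[\varepsilon;a_j,\min\{a_{j+1},1\}]$ with $a_j<1$. By (3) their masses are at most $1$.

For the converse we must allow a measure to cover a disconnected set of levels. Suppose that $a_n<1$ and that measures $\mu_1,\dots,\mu_n$ of mass at most $1$ do $\varepsilon$-cover $(a_0,1]$. Put

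$$m_i(a)=\mu_i([0,a]),\qquad d_i(a)=\int_0^am_i(t)\,dt=am_i(a)-G(\mu_i,a).$$

We always have $am_i(a)\ge d_i(a)$. If $\mu_i$ covers $a$, then

$$am_i(a)\ge a-\varepsilon+d_i(a),\qquad\text{and hence}\quad d_i(a)\le\varepsilon.\tag{4}$$

The function $d_i$ is strictly increasing where it is positive, so it takes the value $\varepsilon$ at most once. Define

$$D(a)=\sum_i\min\{d_i(a),\varepsilon\},\qquad L(a)=\{i:d_i(a)<\varepsilon\}.$$

The function $D$ is Lipschitz and nondecreasing. For almost every $a\in(a_0,1)$ some $i\in L(a)$ satisfies (4), and therefore

$$aD'(a)=\sum_{i\in L(a)}am_i(a)\ge a-\varepsilon+D(a)-(n-|L(a)|)\varepsilon.\tag{5}$$

We show by induction that $D(a_j)\ge j\varepsilon$ for $0\le j\le n$. This is clear for $j=0$. Assume it for some $j<n$, and suppose that $D(a_{j+1})<(j+1)\varepsilon$. Then $n-|L(a)|\le j$ on $[a_j,a_{j+1}]$. By (5), the function $H(a)=((j+1)\varepsilon-D(a))/a$ satisfies $H'(a)\le-1/a$ almost everywhere on this interval. Thus

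$$0<H(a_{j+1})\le H(a_j)-\ln\frac{a_{j+1}}{a_j}\le\frac\varepsilon{a_j}-\frac\varepsilon{a_j}=0,$$

which is impossible.

Hence $D(a_n)=n\varepsilon$, and so $d_i(1)>\varepsilon$ for every $i$. By (4) the level $1$ is not covered, a contradiction. ■

## 3 Approximate equilibrium theorems

**Definition 3.1** *A game consists of compact convex sets $X,Y$ and functions $u_1,u_2:X\times Y\to[0,1]$ such that, for all $x$ and $y$,*

- (i) *$u_1(\cdot,y)$ and $u_2(x,\cdot)$ are concave;*
- (ii) *$u_1(x,\cdot)$ and $u_2(\cdot,y)$ are lower semicontinuous.*

*Put $v_1(y)=\sup_xu_1(x,y)$ and $v_2(x)=\sup_yu_2(x,y)$. A point $(x,y)$ is an $(\alpha,\beta)$-equilibrium if*

$$u_1(x,y)\ge v_1(y)-\alpha,\qquad u_2(x,y)\ge v_2(x)-\beta.$$

*The game is called regular if $X,Y$ are metrizable subsets of locally convex spaces, both payoffs are separately continuous, and the functions in* (i) *are affine.*

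The counterexamples for concave payoffs come from one construction. For a compact metric space $S$, let $\mathcal P(S)$ be the compact metrizable convex set of Borel probability measures on $S$, with the weak* topology. Let $M_1,M_2$ be nonempty compact metric spaces, put $A_i=\mathcal P(M_i\times[0,1])$, and let

$$r_1:A_2\to M_1,\qquad r_2:A_1\to M_2$$

be continuous. One may think of $r_i$ as the report which player $i$ has to make about the opponent. For $x\in A_i$ and $m\in M_i$, let $x[m]$ be the measure $E\mapsto x(\{m\}\times E)$ on $[0,1]$.

Put $\omega_p(m',m)=\max\{0,1-p\operatorname{dist}(m',m)\}$ and

$$G_p(x,m,a)=\int_{M_i\times[0,a]}t\,\omega_p(m',m)\,dx(m',t).$$

For fixed $a$ this function is upper semicontinuous in $(x,m)$. Indeed, the integrand, extended by zero, is upper semicontinuous and depends continuously on $m$ in the supremum norm. As $p\to\infty$, $G_p(x,m,a)$ decreases to $G(x[m],a)$. So $G(x[m],a)$ is upper semicontinuous in $(x,m)$. The same argument applies to $|x[m]|$.

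Given $g_1,g_2:[0,1]\to\mathbb R$, we say that $(x,y)\in A_1\times A_2$ *meets* $(a,b)$ if

$$G(x[r_1(y)],a)\ge g_1(a)\quad\text{and}\quad G(y[r_2(x)],b)\ge g_2(b).$$

**Lemma 3.2** *Let $A_1$ be covered by closed sets $B_b$, where $b$ runs over a finite set $T_2\subset[0,1]$. Suppose that for every $y\in A_2$ there is $a\in[0,1]$ such that*

$$(x,y)\text{ does not meet }(a,b)\quad\text{whenever }b\in T_2,\ x\in B_b.\tag{6}$$

*Then there is a regular game in which no point satisfies both $u_1\ge g_1(v_1)$ and $u_2\ge g_2(v_2)$. If $T_2$ is a singleton, $u_2$ can be taken jointly continuous. The same holds with the players interchanged.*

**Proof.** For fixed $a$, the set of $y$ violating (6) is a projection of a compact set, so it is closed. By compactness, $A_2$ is covered by finitely many closed sets $D_a$, $a\in T_1$, such that (6) holds for $y\in D_a$. For $a\in T_1$ and $b\in T_2$, the compact sets

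$$\{(x,y)\in B_b\times D_a:\ G_p(x,r_1(y),a)\ge g_1(a),\ G_p(y,r_2(x),b)\ge g_2(b)\}\tag{7}$$

decrease to the empty set as $p\to\infty$. Fix $p$ for which they are all empty, and put

$$a(y)=\min\{a\in T_1:y\in D_a\},\qquad b(x)=\min\{b\in T_2:x\in B_b\}.$$

Both functions are lower semicontinuous.

For an open subset $U$ of a compact metric space, put $\ell=1/\operatorname{dist}(\cdot,U^c)$ on $U$, with $\ell=0$ if $U$ is the whole space. For $j=1,2,\dots$ define

$$\chi_j^U=\min\{1,\max\{0,2-|\ell-j|\}\}\ \text{ on }U,\qquad\chi_j^U=0\ \text{ outside }U,\tag{8}$$

and put $\chi_\infty^U=0$. These functions are continuous. At each point only finitely many of them are nonzero, and at each point of $U$ one of them equals $1$.

For $t\in T_1$ let $U_t=\{y\in A_2:a(y)\ge t\}$. This set is open, being the complement of $\bigcup_{a<t}D_a$. Put

$$S_i=M_i\times T_i\times\{1,2,\dots,\infty\},\qquad X=\mathcal P(S_1),\qquad Y=\mathcal P(S_2),$$

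where the last factor of $S_i$ is the one-point compactification of the positive integers. Let $\bar x\in A_1$ and $\bar y\in A_2$ be the marginals of $x\in X$ and $y\in Y$ on the first two factors. Define

$$u_1(x,y)=\int_{S_1}t\,\omega_p(m,r_1(\bar y))\,\chi_j^{U_t}(\bar y)\,dx(m,t,j),$$

and define $u_2$ symmetrically.

For fixed $y$ the integrand is continuous on $S_1$, and its maximum is $a(\bar y)$. So $u_1(\cdot,y)$ is affine and continuous, and $v_1(y)=a(\bar y)$. The function $u_1(x,\cdot)$ is continuous by dominated convergence, since $Y$ is metrizable. The integrand vanishes for $t>a(\bar y)$, whence

$$u_1(x,y)\le G_p(\bar x,r_1(\bar y),a(\bar y)).$$

In the same way $u_2$ is separately continuous and affine in $y$, and

$$v_2(x)=b(\bar x),\qquad u_2(x,y)\le G_p(\bar y,r_2(\bar x),b(\bar x)).$$

If $(x,y)$ satisfied both inequalities of the lemma, then $(\bar x,\bar y)$ would belong to one of the sets (7), which are empty.

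If $T_2$ is a singleton, the functions (8) occurring in $u_2$ are constant. The integrand of $u_2$ then depends continuously on $x$ in the supremum norm, so $u_2$ is jointly continuous. ■

**Theorem 3.3 (Equilibrium theorem I).** *Let $0\le\beta<1$, let $n=\lfloor1/(1-\beta)\rfloor$, and let $g:[0,1]\to\mathbb R$ be any function. The following are equivalent.*

- (a) *There are probability measures $\mu_1,\dots,\mu_n$ on $[0,1]$ such that $g(a)\le\max_lG(\mu_l,a)$ for all $a\in[0,1]$.*
- (b) *For every $\delta>0$, every game with jointly upper semicontinuous $u_2$ has a point $(x,y)$ such that*

$$u_1(x,y)\ge g(v_1(y))-\delta,\qquad u_2(x,y)\ge v_2(x)-\beta.\tag{9}$$

- (c) *The same is true for every regular game with jointly continuous $u_2$.*

*If $\beta>e^{-1/n}$, these conditions are also equivalent to the solvability of* (9) *for every game and every $\delta>0$.*

**Proof.** (a)⇒(b). Define $w_{lj}$ as in the proof of Theorem 2.2 and fix $x^*\in X$. We apply Lemma 2.1 with the variables $z_j\in X$ ($0\le j\delta<1$) and $y_1,\dots,y_n\in Y$. Put

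$$x_l=x^*+\sum_jw_{lj}(z_j-x^*),\qquad y=\frac1n\sum_ly_l.$$

To $z_j$ and $y_l$ we attach the sets

$$P_j=\{\xi\in X:u_1(\xi,y)>j\delta\},\qquad Q_l=\{\eta\in Y:u_2(x_l,\eta)>u_2(x_l,y_l)\}.$$

They are convex, and the semicontinuity assumptions make the inverse images of points open. Consider the point given by the lemma. As in (2),

$$u_1(x_l,y)\ge G(\mu_l,v_1(y))-\delta\quad\text{for all }l.\tag{10}$$

Since $y_l\notin Q_l$, we have $Q_l=\emptyset$, that is, $u_2(x_l,y_l)=v_2(x_l)$. By concavity, and because $1-1/n\le\beta$,

$$u_2(x_l,y)\ge v_2(x_l)/n\ge v_2(x_l)-\beta\quad\text{for all }l.$$

By (a), one of the points $(x_l,y)$ satisfies (9).

The implication (b)⇒(c) is obvious.

(c)⇒(a). Suppose that (a) fails, and put $\Pi=\mathcal P([0,1])$. The compact sets

$$\{(\mu_l)\in\Pi^n:\ \max_lG(\mu_l,a)\ge g(a)-\delta\text{ for all }a\}$$

decrease to the empty set as $\delta\downarrow0$. Fix $\delta>0$ for which this set is empty.

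In Lemma 3.2 let $M_1$ be a point, so that $A_1=\Pi$. Let $M_2=\Pi$, let $r_2$ be the identity, and take

$$T_2=\{1\},\qquad B_1=\Pi,\qquad g_1=g-\delta,\qquad g_2(b)=b-\beta.$$

If $(x,y)$ meets $(a,1)$, then $|y[x]|\ge1-\beta>1/(n+1)$. For a given $y$, at most $n$ measures $x$ have this property. By the choice of $\delta$ there is $a$ with $G(x,a)<g_1(a)$ for all of them. Thus (6) holds, and the lemma shows that (c) fails.

Finally, assume (a) and let $\beta>\beta_0=e^{-1/n}$. Consider any game. We may suppose that $\delta\le\beta-\beta_0$. Apply Theorem 2.2 on $X^n\times Y$, with the variables $x_1,\dots,x_n,y$. To $x_l$ attach the function $u_1(\cdot,y)$ with the measure $\mu_l$. To $y$ attach the $n$ functions $u_2(x_l,\cdot)$, each with the measure $\mu[\beta_0;\beta_0,1]$ of mass $1/n$. We obtain (10) together with $u_2(x_l,y)\ge v_2(x_l)-\beta$ for all $l$. Again one of the points $(x_l,y)$ satisfies (9). Conversely, solvability for every game implies (b). ■

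Taking $g(a)=a-\varepsilon$ and using Lemma 2.5(b), we obtain the first result stated in the introduction. Measures of mass less than $1$ can be completed by an atom at $0$.

**Corollary 3.4** *Let $0\le\beta<1$ and $n=\lfloor1/(1-\beta)\rfloor$. If $\alpha>c_n$, every game with jointly upper semicontinuous $u_2$ has an $(\alpha,\beta)$-equilibrium. If $\alpha<c_n$, some regular game with jointly continuous $u_2$ has none.*

In the counterexample, the Dirac measure $y(x)$ at $(\bar x,1,1)$ is a best reply to $x$ and depends continuously on $x$. Taking $\beta=0$ and $f_1(\xi,x)=u_1(\xi,y(x))$, we see that the constant $1/e$ in Corollary 2.4 is optimal already for $p=1$.

We now drop the joint condition for both players. For $0<\beta<1$, let $\kappa(\beta)$ be the infimum of all $\alpha$ such that every game has an $(\alpha,\beta)$-equilibrium. Put $c_n'=q^{n-1}(1/2)$, so that $c_n<c_n'<c_{n-1}$.

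**Theorem 3.5 (Equilibrium theorem II).** *Let $n\ge1$ and $0<\beta<1$.*

- (a) *If $e^{-1/n}<\beta<n/(n+1)$, then $\kappa(\beta)=c_n$.*
- (b) *If $\beta<e^{-1/n}$, then $\kappa(\beta)\ge c_n'>c_n$.*
- (c) *If $\beta>n/(n+1)$, then $\kappa(\beta)<c_n$.*

*The lower bounds in* (a) *and* (b) *hold already for regular games.*

**Proof.** (a) Here $\lfloor1/(1-\beta)\rfloor=n$. The upper bound follows from the last statement of Theorem 3.3 with $g(a)=a-c_n$, and the lower bound from Corollary 3.4.

(b) Let $0<\alpha<c_n'$. We use Lemma 3.2 with the players interchanged and with $g_1(a)=a-\alpha$, $g_2(b)=b-\beta$. Take

$$M_2=\Pi,\qquad M_1=A_2=\mathcal P(\Pi\times[0,1]).$$

Let $r_1$ be the identity, and let $r_2(x)$ be the marginal of $x$ on $[0,1]$.

Call $\nu\in\Pi$ *heavy* for $y\in A_2$ if $|y[\nu]|\ge\ln(1/\beta)$. Since $\ln(1/\beta)>1/n$, at most $n-1$ measures are heavy for $y$. By Lemma 2.5(b) with $s=1/2$, some level $a\in(2\alpha,1]$ is $\alpha$-covered by none of them. For fixed $a$, the set of $y$ with this property is open, by upper semicontinuity and the compactness of $\Pi$. Hence $A_2$ is covered by finitely many closed sets $D_a$, $a\in T_1\subset(2\alpha,1]$, such that no measure heavy for a point of $D_a$ can $\alpha$-cover $a$.

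Fix $x\in A_1$. We need a level $b$ such that $(x,y)$ does not meet $(a,b)$ for any $a\in T_1$ and $y\in D_a$. Suppose that $x[y]$ does $\alpha$-cover $a$ for some such $a$ and $y$; otherwise any $b$ will do. Then

$$|x[y]|\ge1-\alpha/a>1/2,$$

so $y$ is uniquely determined by $x$. Since $r_2(x)\ge x[y]$ as measures, $r_2(x)$ also $\alpha$-covers $a$, and therefore it is not heavy for $y$. By Lemma 2.5(a), the measure $y[r_2(x)]$ fails to $\beta$-cover some level $b$. This $b$ is as required. Lemma 3.2 now gives a regular game without $(\alpha,\beta)$-equilibria.

(c) We apply Theorem 2.2 to a family of strategies indexed by a finite tree. First we choose the measures.

Fix $\beta_0\in(n/(n+1),\beta)$ and put $\tau=(n+1)\beta_0-n>0$. Choose $\beta_0=s_0<\dots<s_N=1$ with $\ln(s_{j+1}/s_j)\le\tau$. For $0\le j<N$ put

$$\nu_j=\mu[\beta_0;s_j,s_{j+1}],\qquad\nu_j'=\mu[\beta_0;s_j,1].$$

By (3) and the inequality $\ln(1/s)\le1/s-1$,

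$$|\nu_j|+n|\nu_j'|\le1-\tau/s_j+\ln(s_{j+1}/s_j)\le1.\tag{11}$$

For $\eta\in(0,1)$ put $\alpha'=q^n(e^{-\eta})<c_n$ and $\sigma(\eta)=(c_n-\alpha')/2$. By Lemma 2.5(b), some $n$ measures of mass at most $1$ do $\alpha'$-cover $(\alpha'e^\eta,1]$. After multiplication by $1-\sigma(\eta)$, they $\varepsilon$-cover $(\varepsilon e^\eta,1]$ for every $\varepsilon\in[c_n-\sigma(\eta),c_n]$. Define

$$\eta_{N-1}=\frac1{2N},\qquad\eta_{j-1}=\min\Big\{\eta_j,\frac{\sigma(\eta_j)}N\Big\},\qquad\alpha_0=c_n-\min_j\sigma(\eta_j).$$

Then $\sum_{i<j}\eta_i\le\sigma(\eta_j)$. So for each $j<N$ there are measures $\mu_{j1},\dots,\mu_{jn}$ which $\alpha_0$-cover $(\alpha_0e^{\eta_j},1]$ and satisfy

$$|\mu_{jl}|+\sum_{i<j}\eta_i\le1.\tag{12}$$

The remaining levels are $\alpha_0$-covered by $\lambda_j=\mu[\alpha_0;\alpha_0,\alpha_0e^{\eta_j}]$, which has mass $\eta_j$.

The root of the tree is an $X$-vertex of rank $N$. An $X$-vertex of rank $j$ has $j$ children, which are $Y$-vertices of ranks $0,\dots,j-1$. A $Y$-vertex of rank $j$ has $n$ children, which are $X$-vertices of rank $j$. This tree is finite. Each edge carries a pair of measures $(\mu,\nu)$:

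- the edge from a $Y$-vertex of rank $j$ to its parent carries $(\lambda_j,\nu_j)$;
- the edge from this vertex to its $l$-th child carries $(\mu_{jl},\nu_j')$.

Given a game, place a variable from $X$ or $Y$ at each vertex. For an edge $(x,y)$ carrying $(\mu,\nu)$, attach to $x$ the function $u_1(\cdot,y)$ with the measure $\mu$, and to $y$ the function $u_2(x,\cdot)$ with the measure $\nu$. Condition (iii) of Theorem 2.2 follows from (11), (12) and, at the root, from $\sum_j\eta_j\le1/2$.

Apply that theorem with a fixed positive $\delta<\min\{c_n-\alpha_0,\beta-\beta_0\}$. Call an edge *good* if $v_1(y)$ is $\alpha_0$-covered by $\mu$ and $v_2(x)$ is $\beta_0$-covered by $\nu$. A good edge gives an $(\alpha_0+\delta,\beta)$-equilibrium. The number $\alpha_0+\delta<c_n$ does not depend on the game, so it remains to find a good edge.

Suppose that there is none. We prove by induction that $v_2(x)>s_j$ at every $X$-vertex $x$ of rank $j\ge1$. Let $y$ be the child of $x$ of rank $i<j$. For each child $x'$ of $y$, the measure $\nu_i'$ covers $v_2(x')$. For $i=0$ this holds because $\nu_0'$ covers $[0,1]$, and for $i\ge1$ it follows from the induction hypothesis. Since no edge is good, none of the $\mu_{il}$ covers $v_1(y)$. Then $\lambda_i$ covers $v_1(y)$, and so $\nu_i$ does not cover $v_2(x)$.

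The measures $\nu_0,\dots,\nu_{j-1}$ together cover $[0,s_j]$, whence $v_2(x)>s_j$. At the root this gives $v_2(x)>1$, which is impossible. ■

On the remaining intervals $n/(n+1)<\beta<e^{-1/(n+1)}$ the theorem gives $c_{n+1}'\le\kappa(\beta)<c_n$. For quasiconcave payoffs there is no comparable trade-off between the players.

**Proposition 3.6** *Replace concavity by quasiconcavity in Definition 3.1. Then every game has a $(1/2,1/2)$-equilibrium. There is such a game, with $u_1$ separately continuous and $u_2$ jointly continuous, which has no $(\alpha,\beta)$-equilibrium with $\alpha<1/2$ and $\beta<1$.*

**Proof.** Apply Lemma 2.1 to $P_1(x,y)=\{\xi:u_1(\xi,y)>1/2\}$ and $P_2(x,y)=\{\eta:u_2(x,\eta)>1/2\}$. At the resulting point each player has either $v_i\le1/2$ or $u_i>1/2$. This proves the first assertion.

For the second, let $X=\mathcal P(\{0,1,\dots,\infty\})$, $Y=[0,1]$ and $U=(1/2,1]$. Write $x_j=x(\{j\})$ and, using (8), put

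$$w(x,y)=\frac{x_0}2+\sum_{j\ge1}\chi_j^U(y)x_j,\qquad u_1=\theta\circ w,\qquad u_2=\max\{0,1-8|y-x_0|\}.$$

Here $\theta$ is continuous and nondecreasing, equals $0$ on $[0,5/16]$ and $1/2$ on $[1/2,13/16]$, and $\theta(1)=1$. These payoffs have the required continuity and quasiconcavity.

Since $v_2=1$, an $(\alpha,\beta)$-equilibrium with $\beta<1$ satisfies $|y-x_0|<1/8$. If $y\le1/2$, then $v_1(y)=1/2$ and $w<5/16$, so $u_1=0$. If $y>1/2$, then $v_1(y)=1$ and $w\le1-x_0/2<13/16$, so $u_1\le1/2$. In both cases $\alpha\ge1/2$. ■

## 4 Nash equilibrium and loose saddle point theorems

Let $Z$ be a Banach space, $C\ne Z$ a closed convex cone, and $k^0\in\operatorname{int}C$. All multifunctions below have nonempty values. We use the scalarization of [G-T]:

$$h(z)=\inf\{t\in\mathbb R:z\in tk^0-C\},\qquad\varphi(x)=\inf h(F(x)).$$

The function $h$ is continuous, sublinear and monotone with respect to $C$. It satisfies $h(z+tk^0)=h(z)+t$, and $h(z)<t$ holds exactly when $z\in tk^0-\operatorname{int}C$.

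**Definition 4.1** *Let $F$ be a multifunction from a convex subset of a topological vector space into $Z$, with $\varphi$ finite. It is called*

- (a) *$C$-convex, if $\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(\lambda x_1+(1-\lambda)x_2)+C$ for all $x_1,x_2$ and $\lambda\in[0,1]$, and $C$-concave, if $-F$ is $C$-convex;*
- (b) *$C$-quasiconvex, if $\{x:F(x)\cap(z-C)\ne\emptyset\}$ is convex for every $z\in Z$;*
- (c) *$C$-lower semicontinuous, if for every $x_0$, every $z\in F(x_0)$ and every open $V\ni0$, the set $F(x)$ meets $z+V+C$ for all $x$ near $x_0$;*
- (d) *$(C,k^0)$-upper semicontinuous, if for every $x_0$ and $\varepsilon>0$, the set $F(x)$ misses $(\varphi(x_0)-\varepsilon)k^0-C$ for all $x$ near $x_0$.*

**Lemma 4.2 ([G-T], Lemmas 4.2, 4.4, 4.5).** *Let $\varphi$ be finite. It is convex when $F$ is $C$-convex, upper semicontinuous when $F$ is $-C$-lower semicontinuous, and lower semicontinuous when $F$ is $(C,k^0)$-upper semicontinuous.*

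If $F$ is $C$-quasiconvex, then $\varphi$ is quasiconvex. Indeed, $\{\varphi<t\}$ is the increasing union over $s<t$ of the convex sets $\{x:F(x)\cap(sk^0-C)\ne\emptyset\}$.

Let $X,Y$ be compact convex sets. For $i=1,2$, let $C_i$ and $k_i^0$ be as above, let $F_i:X\times Y\to2^Z$, and let $\varphi_i$ be the corresponding scalarization. If $\varphi_i$ is bounded, condition (iii) below can be arranged by rescaling $k_i^0$.

**Theorem 4.3 (Approximate Nash equilibrium).** *Suppose that:*

- (i) *$F_1(\cdot,y)$ is $C_1$-convex and $F_2(x,\cdot)$ is $C_2$-convex for all $x,y$;*
- (ii) *$F_1(x,\cdot)$ is $-C_1$-lower semicontinuous and $F_2(\cdot,y)$ is $-C_2$-lower semicontinuous for all $x,y$;*
- (iii) *each $\varphi_i$ takes its values in an interval of length $1$.*

*Let $n\ge1$ and $\alpha>c_n$. Assume either that $\beta>e^{-1/n}$, or that $\beta\ge1-1/n$ and $F_2$ is $(C_2,k_2^0)$-upper semicontinuous on $X\times Y$. Then there is $(x_0,y_0)\in X\times Y$ such that*

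$$\begin{aligned}F_1(x,y_0)\cap[(\varphi_1(x_0,y_0)-\alpha)k_1^0-\operatorname{int}C_1]&=\emptyset\quad\forall x\in X,\\ F_2(x_0,y)\cap[(\varphi_2(x_0,y_0)-\beta)k_2^0-\operatorname{int}C_2]&=\emptyset\quad\forall y\in Y.\end{aligned}\tag{13}$$

*If convexity in* (i) *is replaced by quasiconvexity, then* (i)–(iii) *imply that* (13) *is solvable with $\alpha=\beta=1/2$.*

**Proof.** By Lemma 4.2, the functions $u_i=\sup\varphi_i-\varphi_i$ form a game. Under the second alternative, $u_2$ is jointly upper semicontinuous. Condition (13) says precisely that $(x_0,y_0)$ is an $(\alpha,\beta)$-equilibrium. This property is preserved when $\beta$ increases, so Theorem 3.5(a) and Corollary 3.4 give the first assertion. The second follows from Proposition 3.6. ■

We turn to loose saddle points in the sense of Luc and Vargas [L-V]. Compared with [G-T, Theorem 4.7], the next theorem assumes neither joint semicontinuity nor compact values. It assumes bounded scalarizations, and its conclusion is approximate.

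**Theorem 4.4 (Approximate loose saddle point theorem).** *Let $F:X\times Y\to2^Z$ satisfy the following conditions:*

- (i) *$F(\cdot,y)$ is $C$-convex and $C$-lower semicontinuous for every $y$;*
- (ii) *$F(x,\cdot)$ is $C$-concave and $-C$-lower semicontinuous for every $x$;*
- (iii) *each of the functions $\inf h(F)$ and $\inf h(-F)$ takes its values in an interval of length $1$.*

*Let $n\ge1$, $\alpha>c_n$ and $\beta>e^{-1/n}$. Then there are $(x_0,y_0)\in X\times Y$ and $z_1,z_2\in F(x_0,y_0)$ such that*

$$\begin{aligned}(z_1-\alpha k^0-\operatorname{int}C)\cap F(x,y_0)&=\emptyset\quad\forall x\in X,\\(z_2+\beta k^0+\operatorname{int}C)\cap F(x_0,y)&=\emptyset\quad\forall y\in Y.\end{aligned}\tag{14}$$

**Proof.** Choose $\alpha'\in(c_n,\alpha)$ and $\beta'\in(e^{-1/n},\beta)$. Apply Theorem 4.3 with these constants to $F_1=F$ and $F_2=-F$. Choose $z_1,z_2\in F(x_0,y_0)$ with

$$h(z_1)\le\varphi_1(x_0,y_0)+\alpha-\alpha',\qquad h(-z_2)\le\varphi_2(x_0,y_0)+\beta-\beta'.$$

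Every $z\in z_1-\alpha k^0-\operatorname{int}C$ satisfies $h(z)<\varphi_1(x_0,y_0)-\alpha'$. By (13) it lies in none of the sets $F(x,y_0)$. The second relation follows in the same way. ■

Condition (iii) holds, for example, when all values of $F$ lie in the order interval $C\cap(k^0-C)$.

**Proposition 4.5 (Optimality).** *For every choice of the space $Z$, the cones and the interior vectors, there are multifunctions satisfying conditions* (i)–(iii) *of Theorem 4.3, respectively Theorem 4.4, for which* (13), *respectively* (14), *has no solution, provided that for some $n\ge1$*

- (a) *$\alpha<c_n$ and $\beta<n/(n+1)$, or*
- (b) *$\alpha<c_n'$ and $\beta<e^{-1/n}$.*

*They can be taken compact-valued and separately continuous in the Hausdorff metric. In case* (a), *the multifunction $F_2$ of Theorem 4.3 can be taken $(C_2,k_2^0)$-upper semicontinuous on $X\times Y$.*

**Proof.** By Corollary 3.4 or Theorem 3.5(b), there is a regular game without $(\alpha,\beta)$-equilibria. In case (a), its payoff $u_2$ is jointly continuous.

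For Theorem 4.3 take $F_i=\{-u_ik_i^0\}$. Then $\varphi_i=-u_i$, and (13) would give an $(\alpha,\beta)$-equilibrium.

For Theorem 4.4 take

$$F(x,y)=\{tk^0:\ -u_1(x,y)\le t\le u_2(x,y)\}.$$

The lower endpoint is affine in $x$, the upper endpoint is affine in $y$, and both are separately continuous. This gives (i) and (ii). Condition (iii) holds because $\inf h(F)=-u_1$ and $\inf h(-F)=-u_2$. If (14) held with $z_i=t_ik^0$, we would have, for all $x$ and $y$,

$$-u_1(x,y_0)\ge t_1-\alpha\ge-u_1(x_0,y_0)-\alpha,\qquad u_2(x_0,y)\le t_2+\beta\le u_2(x_0,y_0)+\beta.$$

So $(x_0,y_0)$ would be an $(\alpha,\beta)$-equilibrium, a contradiction. ■
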